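# Checked Routes from Connector Redundancy to Near-Minimax Retrieval Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Connector maps join frozen multimodal encoders into a directed graph. When $b$ connectors may be corrupted and the rest are only approximately correct, a retrieval certificate needs an error bound for the recovered embedding. Up to a factor of two, the best possible bound is the source–target distance $D_{2b}$ that survives the worst deletion of $2b$ edges. This distance is NP-hard to compute, and every weighted median of routes can miss it by a factor linear in the size of the graph. We give a deterministic polynomial-time planner and decoder with certified radius $(b\log m)^{O(1)}D_{2b}$ on every directed graph of $m$ nonexpansive black-box connectors. The guarantee is independent of dimension and holds whenever any finite radius is possible. It rests on a Menger-type theorem for *checked routes*, which are possibly long routes equipped with a binary hierarchy of short consistency checks. The same theorem gives a randomized polynomial-time $(f\log m)^{O(1)}$-approximation for directed shortest-path interdiction with $f$ deletions, without exceeding the deletion budget.

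## 1 Introduction

Small learned maps can connect independently trained embedding spaces (Wang et al. 2023; Zhang et al. 2024). A collection of such maps offers many routes from a query to a gallery. CertBind (Cao et al. 2026) turns this redundancy into retrieval certificates by taking a coordinate median over a declared family of routes. It leaves the choice of routes, subject to edge quality, as a design problem. The underlying question is how accurately a given graph can recover a query, and whether an efficient method can come close to that accuracy.

A chain shows that choosing better routes is not enough. Suppose that each of $n$ stages offers one exact connector and two connectors with error at most one. With one corrupted connector, error at most four is achievable. Yet every weighted median of end-to-end routes errs by $\lfloor n/4\rfloor$ on some instance. Voting inside each stage repairs this example. A general graph has no stages, however, and its intermediate nodes may have too little connectivity to support a vote.

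We replace routes by checked routes. A checked route may be long, but it is recursively divided into halves, and each part has a short bypass called its check. A clean check removes accumulated drift. A corrupted check has limited influence because its correction is clipped. Checks can therefore share edges much more freely than the routes they protect.

This paper makes three contributions.

1. **Near-minimax recovery on every directed graph.** A polynomial-time decoder attains the minimax radius within a factor $(b\log m)^{O(1)}$, at the optimal corruption threshold and in every dimension (Theorem 2). Decoders that see only end-to-end route outputs can need superpolynomially many routes to match it (Proposition 2).
2. **A Menger theorem with lengths.** If a short path survives every deletion of $f$ edges, then checked routes can be packed with load below $1/f$ on every edge. The converse also holds (Theorem 1). Both directions lose only $(f\log m)^{O(1)}$ in length and nothing in $f$.
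3. **An approximation for shortest-path interdiction.** The $f$ most vital arcs of a weighted digraph can be approximated within $(f\log m)^{O(1)}$ in randomized polynomial time (Theorem 3).

The supplement contains the full proof of Theorem 1 and the remaining algorithmic details.

## 2 Related Work

**Recovery over corrupted graphs.** CertBind controls a route median through a majority transversal number. Its radius is $\sqrt d$ times a calibrated worst-route coordinate residual. Connectivity $2b+1$ is the classical threshold for exact communication (Dolev 1982; Pelc 1992), and medians over disjoint paths are a standard noisy analogue (see Lenzen and Loss 2022). Lerman and Shi (2022) use cycle consistency for invertible, group-valued measurements. Our maps may be nonlinear and noninvertible, and our guarantee is relative to the best decoder for the given graph.

**Menger theorems with lengths.** Short disjoint paths do not characterize distances that survive deletions (Lovász, Neumann-Lara, and Plummer 1978). The necessary loss in length can be exponential (Pyber and Tuza 1993), and fractional packings of short paths also have polynomial gaps (Baier et al. 2010). Chuzhoy, Parter, and Tan (2020) prove related obstructions for tree packings. Theorem 1 avoids these gaps by changing the object that is packed.

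**Shortest-path interdiction.** Computing $D_f$ is NP-hard (Bar-Noy, Khuller, and Schieber 1995), even within a factor below two (Khachiyan et al. 2008). Under the Unique Games Conjecture it is hard within every constant (Lee 2017). Bazgan et al. (2019) study parameterized algorithms and approximations. For general weighted digraphs with an exact budget, we know of no published polynomial-time ratio that substantially improves on the linear ratio of a bottleneck cut.

**Borrowed techniques.** Our clipping step is a variant of centered clipping (Karimireddy, He, and Jaggi 2021). Our final vote is the metric majority rule used by Hsu and Sabato (2016). Checks resemble low-congestion shortcuts (Ghaffari and Haeupler 2016). Lemma 2 is directed region growing (Seymour 1995) in the overlapping form used by Haeupler, Jiang, and Saranurak (2025) and Li (2025).

## 3 Setting, Threat Model, and Minimax Radius

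Let $G=(V,E)$ be a directed multigraph with $m$ edges, a source $s$, and a target $t\ne s$. Node $v$ carries a Euclidean space $\mathbb R^{d_v}$. Edge $e=(u,v)$ carries a black-box map $T_e:\mathbb R^{d_u}\to\mathbb R^{d_v}$ and a rational tolerance $\ell_e\ge0$, which we treat as its length. A query has a native embedding $x_v$ at every node. Only $x_s$ is observed.

The edge $e$ is *clean* if
$$
\|T_e(z)-x_v\|\le\|z-x_u\|+\ell_e\qquad\text{for all }z. \tag{1}
$$
This holds whenever $T_e$ is nonexpansive and $\|T_e(x_u)-x_v\|\le\ell_e$. The composition $T_p$ along a clean path satisfies (1) with the length $\ell(p)$.

Fix $b\ge1$. An instance is *admissible* if all but at most $b$ edges are clean. The other edges are *corrupted* and carry arbitrary maps. A decoder knows $G,\ell,b,x_s$, may call any connector on any input, and estimates $x_t$. Its *radius* is its worst error over admissible instances. Let $\rho^*$ be the infimum of this radius over all decoders. Define
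$$
D_f=\max_{F\subseteq E,\ |F|\le f}\operatorname{dist}_{G-F}(s,t).
$$

**Proposition 1 (Minimax benchmark).** $D_{2b}\le\rho^*\le2D_{2b}$.

*Proof.* We use the two-hypothesis argument familiar from secure estimation (Fawzi, Tabuada, and Diggavi 2014).

For the upper bound, evaluate every $s$–$t$ path. Choose $x'$ and $F'$ with $|F'|\le b$ such that $\|T_p(x_s)-x'\|\le\ell(p)$ for every path avoiding $F'$. The true target and corrupted set show that such a pair exists. Some path of length at most $D_{2b}$ avoids both $F'$ and the corrupted set, so $\|x'-x_t\|\le2D_{2b}$.

For the lower bound, use only the first coordinate of each space. Let $F$ attain $D_{2b}$, and partition it into sets $F_+,F_-$ of size at most $b$. For finite $a$ with $0\le a\le D_{2b}$, put $\pi(v)=\min\{a,\operatorname{dist}_{G-F}(s,v)\}$. On an edge $(u,v)\notin F$, let the map be projection onto $[-\pi(v),\pi(v)]$. On $(u,v)\in F_\pm$, let it be the constant $\mp\pi(v)$. These maps are admissible for $x=\pi$ with corrupted set $F_+$, and for $x=-\pi$ with corrupted set $F_-$. Both instances have $x_s=0$, and their targets are $a$ and $-a$. ∎

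The decoder in this proof takes exponential time. Our goal is to approach its radius efficiently.

## 4 Path-Scale Limits of Route Voting

Let $G_{n,b}$ be a chain of $n\ge\max\{4,2b+1\}$ stages. Each stage has one edge of length zero and $2b$ parallel edges of length one. Then $D_{2b}=2b$.

**Proposition 2 (End-to-end outputs do not suffice).** On $G_{n,b}$, every weighted median of a fixed family of route outputs has radius at least $\lfloor n/4\rfloor$. Moreover, let $1\le a\le n$ be an integer. Any adaptive randomized decoder that observes only $T_p(x_s)$ for at most $\frac12(n/a)^b$ routes $p$ errs by at least $a$, with probability at least $1/4$, on some admissible instance.

*Proof.* Work in one dimension. Choose a uniform sign $\zeta$ and a uniform set $F$ of $b$ zero-length edges. Put $x_s=0$ and $x_v=\zeta a$ for $v\ne s$. Edges in $F$ output zero. Other zero-length edges are identities, and unit-length edges move their input toward zero by one, stopping at zero. In the first stage, every edge outside $F$ first replaces its input by $\zeta a$. The instance is admissible.

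A route has nonzero output only if it avoids $F$ and uses fewer than $a$ unit-length edges. For a fixed route, this has probability at most $(a/n)^b$. With $a=\lfloor n/4\rfloor$, some $F$ therefore puts at least three quarters of the voting weight on zero. This proves the first claim.

For the second, fix the decoder's coins and consider the routes it requests when every answer is zero. With probability at least $1/2$, all of them return zero for both signs. The output is then independent of $\zeta$. ∎

Take $b=\lceil\log^2n\rceil$. Error below $n/2$ then requires $n^{\Omega(\log n)}$ route outputs. Theorem 2 gives polylogarithmic error with polynomially many connector calls.

## 5 Graph-Scale Packing of Checked Routes

A *checked $u$–$v$ route of scale $L$* is one of the following.

- A *leg*, which is a $u$–$v$ path of length at most $L$.
- A triple $(A_1,A_2,\sigma)$. Here $A_1$ is a checked $u$–$v'$ route and $A_2$ is a checked $v'$–$v$ route, both of scale $L$. The *check* $\sigma$ is a $u$–$v$ path of length at most $L$.

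Paths are simple and may be trivial. A checked route is a binary tree, and its *height* is the height of that tree. For an integer $M\ge1$, its *load* on an edge is
$$
\lambda(e)=\#\{\text{legs containing }e\}+\frac1M\,\#\{\text{checks containing }e\}.
$$

**Theorem 1 (Menger theorem for checked routes).** Let $f\ge1$ and $h=\lceil\log_2(18m^2)\rceil$. There are explicit integers $M=O(f^6h^7)$ and $\Lambda=O(f^7h^7)$, with $M\ge2h$, such that the following hold.

1. If $D_f\le R<\infty$, there is a distribution on checked $s$–$t$ routes of scale $\Lambda R$ and height at most $2h$ with
$$
\mathbb E\,\lambda(e)<1/f\qquad\text{for every }e\in E. \tag{2}
$$
2. If a distribution on checked $s$–$t$ routes of scale $L$ satisfies (2), then $D_f\le ML$.

*Proof of part 2.* Let $|F|\le f$. Some route has total load below one on $F$. Then $F$ meets none of its legs and at most $M-1$ of its checks. Starting at the root, use the check if it avoids $F$, and otherwise recurse into both halves. This gives a walk in $G-F$ made of at most $M$ legs and checks. ∎

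**Proof idea for part 1.** By duality, it suffices to find one cheap checked route for each weighting of the edges. We unfold $G$ into a hierarchy with few backward moves, while barely increasing its total weight. We then apply Menger's theorem in $f+1$ rounds, attaching each round to the earlier ones by short segments. The resulting subgraph contains $f+1$ paths that share no portal, where a portal is a copy of an edge. It is also covered by $O(f^2)$ guide walks. Shortcutting along the guides, newest first, provides a short check for every subpath. The hierarchy confines these checks, which keeps their total weight small. Supplement A gives the complete proof.

## 6 Route-Scale Recovery by Clipped Checks

Put $\tau=6ML$. To evaluate a leg $p$ on input $z$, return $T_p(z)$. To evaluate $(A_1,A_2,\sigma)$, let $y$ be the result of evaluating $A_1$ on $z$ and then $A_2$ on its output. Let $y'=T_\sigma(z)$. Return
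$$
\begin{cases}
y' & \text{if }\|y'-y\|\le2\tau,\\[2pt]
y+\tau\,\dfrac{y'-y}{\|y'-y\|} & \text{otherwise.}
\end{cases} \tag{3}
$$

**Lemma 1 (Clipped evaluation).** Suppose a checked $s$–$t$ route has scale $L$, height at most $M$, clean legs, and fewer than $M$ checks containing a corrupted edge. Its evaluation on $x_s$ is within $13M^2L$ of $x_t$.

*Proof.* Put $\Delta=L+2\tau\le13ML$. Consider a $u$–$v$ subroute at depth $i$ with $c$ corrupted checks. We show by induction that if its input is within $\varepsilon$ of $x_u$, and $\varepsilon+c\Delta\le iL+M\Delta$, then its output is within $\varepsilon+L+c\Delta$ of $x_v$.

For a leg this follows from (1). For a triple, let the halves have $c_1$ and $c_2$ corrupted checks. Apply the claim to $A_1$ with error $\varepsilon$, and to $A_2$ with error $\varepsilon+L+c_1\Delta$. This gives
$$
\|y-x_v\|\le\eta:=\varepsilon+2L+(c_1+c_2)\Delta\le(M+1)L+M\Delta\le15M^2L.
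$$
If $\sigma$ is corrupted, (3) moves $y$ by at most $2\tau$. The error is then at most $\eta+2\tau=\varepsilon+L+c\Delta$.

If $\sigma$ is clean, the required bound is $\eta-L$. The point $y'$ meets it, since $\|y'-x_v\|\le\varepsilon+L$. In the clipped case, put $g=\|y'-y\|>2\tau$ and $\theta=\tau/g$. The squared error equals
$$
(1-\theta)\|y-x_v\|^2+\theta\|y'-x_v\|^2-\tau(g-\tau)\le\eta^2-\tau^2\le(\eta-L)^2,
$$
because $\tau^2=36M^2L^2\ge2\eta L$.

At the root, $\varepsilon=0$ and $c\le M-1$, so the error is at most $M\Delta$. ∎

**Design consequence.** The decoder never has to identify a corrupted connector. When two accurate estimates disagree strongly, Euclidean convexity makes a step between them reduce the error bound. This gain pays for the drift of both halves.

## 7 Computation and Near-Minimax Route Planning

**Theorem 2 (Polynomial-time near-minimax recovery).** There is a deterministic polynomial-time algorithm that, given $(G,\ell,b)$, either correctly reports $\rho^*=\infty$ or returns a decoder and a number $\rho$ with the following properties.

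1. On every admissible instance, the output satisfies $\|\widehat y-x_t\|\le\rho$.
2. The decoder uses $O(m^6)$ connector calls and vector operations, regardless of $b$.
3. $\rho=O(b^{19}\log^{21}m)\,\rho^*$. If $G$ is acyclic, then $\rho=O(b^4\log^2m)\,\rho^*$.

*Proof.* Put $f=2b$. A maximum-flow computation decides whether $D_f=\infty$. Otherwise, let $\beta$ be the least number such that the edges of length at most $\beta$ contain $f+1$ edge-disjoint $s$–$t$ paths. Then $\beta\le D_f\le m\beta$. The lower bound is attained or exceeded by a *bottleneck cut*, meaning a minimum cut among the edges shorter than $\beta$. If $\beta=0$, a majority vote over these paths is exact.

*Rounding.* Assume $\beta>0$, and round every length up to a positive multiple of $\beta/m$. Clean edges remain clean, and each finite distance grows by at most $\beta$. The rounded value $D'_f$ is therefore at most $2D_f$. In units of $\beta/m$, it is a positive integer at most $m^2+m$.

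*Planning.* For $R=1,\dots,m^2+m$, minimize $\max_e\mathbb E\lambda(e)$ over distributions on checked $s$–$t$ routes of scale $L=\Lambda R$ and height at most $2h$. The dual of this linear program has one weight $w(e)\ge0$ per edge. Separation for the dual asks for a route minimizing $\sum_ew(e)\lambda(e)$.

Let $c_0(u,v)$ be the least weight of a $u$–$v$ path of length at most $L$. Dynamic programming computes it in polynomial time, because $L$ is a polynomially bounded integer. The least cost at height at most $i+1$ is
$$
c_{i+1}(u,v)=\min\Bigl\{c_0(u,v),\ \frac{c_0(u,v)}M+\min_{v'}\bigl[c_i(u,v')+c_i(v',v)\bigr]\Bigr\}.
$$
The equivalence of separation and optimization (Grötschel, Lovász, and Schrijver 1988) now yields optimal dual weights and an optimal distribution on at most $m+1$ routes, in polynomial time. Let $R^*$ be the first value of $R$ for which (2) is feasible. Theorem 1 gives $R^*\le D'_f$.

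*Decoding.* Take $L=\Lambda R^*$ and evaluate every route in the support by (3). Each route has $O(4^h)=O(m^4)$ legs and checks, which gives item 2.

The expected total load on the corrupted edges is below $b/f=1/2$. Routes of total probability greater than $1/2$ therefore have load below one on those edges. Lemma 1 places their outputs within $\rho_0=13M^2L$ of $x_t$.

Return any output whose closed ball of radius $2\rho_0$ contains outputs of total probability greater than $1/2$. Every accurate output qualifies, and every qualifying ball contains an accurate output. The error is thus at most
$$
\rho:=39M^2\Lambda R^*\le78M^2\Lambda D_{2b}.
$$
Proposition 1 gives the general bound in item 3. Supplement B treats acyclic graphs. ∎

The validity of $\rho$ uses only the load inequalities and Lemma 1. An operator can therefore audit a plan directly, or search over smaller values of $M$ and $L$ for a better certificate.

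When the packing program is infeasible, its dual weights can be rounded to a deletion set.

**Theorem 3 (Directed shortest-path interdiction).** Given a digraph with nonnegative rational lengths and $f\ge1$, a randomized polynomial-time algorithm returns a set $F$ of at most $f$ edges. With probability at least $1/2$,
$$
\operatorname{dist}_{G-F}(s,t)\ \ge\ \frac{D_f}{O(f^{13}\log^{14}m)}.
$$

The proof is in Supplement B. The ratio is polylogarithmic for polylogarithmic $f$, and it is $m^{o(1)}$ for $f=m^{o(1)}$.

## 8 Query-Scale Retrieval Certification

The radius can be used in the top-$k$ rule of Cao et al. (2026). Calibration needs only pairs from the two ends of each connector. No source–target pairs are required.

Suppose that all connectors outside a fixed set of at most $b$ edges are nonexpansive. For each such edge, assume that $N_e\ge m/\delta-1$ calibration residuals $\|T_e(x_u)-x_v\|$ are exchangeable with the residual of the future query. On every edge, let $\ell_e$ be the calibration residual of rank $\lceil(N_e+1)(1-\delta/m)\rceil$ in increasing order.

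For a gallery of more than $k$ vectors $g_j$ of norm at most one, put $s_j=\langle\widehat y,g_j\rangle$. Let $s_{(k)}$ be the $k$th largest score, and set
$$
\mathcal C_k=\{j:s_j\ge s_{(k)}-2\rho\}.
$$

**Corollary 1 (Near-optimal certifiable margin).** Assume $D_{2b}<\infty$. With probability at least $1-\delta$, the set $\mathcal C_k$ contains the native top-$k$ set, and it equals that set whenever the native top-$k$ gap exceeds $4\rho$. Conversely, for given tolerances, no decoder can guarantee the correct top item on all admissible instances with native gap $2D_{2b}>0$.

*Proof.* Split-conformal coverage (Vovk, Gammerman, and Shafer 2005) and a union bound make every edge outside the fixed set clean with probability at least $1-\delta$. On this event every score, and hence every order statistic, is accurate to within $\rho$. This gives containment. A native gap above $4\rho$ leaves an observed gap above $2\rho$, so $|\mathcal C_k|=k$. For the converse, use the two instances in Proposition 1 with the gallery $\{1,-1\}$. ∎

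## 9 Scope and Ethical Considerations

The guarantees rely on (1), which CertBind does not assume. Nonexpansiveness must be enforced or verified for the connectors. Minimax optimality refers to the stated tolerances, so it does not account for favorable cancellation along particular routes. We report no experiments.

The exponents are large and have not been optimized. Their optimal values remain open, as does the need for the logarithmic factors. A valid radius within a constant factor of $\rho^*$ would approximate $D_{2b}$ within a constant, which Lee (2017) rules out under the Unique Games Conjecture unless P = NP.

A certificate shows agreement with native retrieval. It does not show that the native result is accurate or fair.

## 10 Conclusion

The accuracy available from a connector graph is governed by its distance after $2b$ deletions. Route voting can fall far short of this benchmark. Checked routes reach it within a factor polynomial in $b$ and $\log m$, with polynomial-time planning and decoding on every directed graph.

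## Supplement A: Proof of Theorem 1, Part 1

Assume $D_f\le R$. Then $f<m$. There are finitely many checked routes of height at most $2h$. By the minimax theorem, it suffices to find, for each probability vector $w_0$ on $E$, one such route of scale $\Lambda R$ with $\sum_ew_0(e)\lambda(e)<1/f$.

We prove this for the larger weights $w=w_0+1/(8fm)$. They satisfy
$$
w(E)=1+\frac1{8f},\qquad w(e)\ge\frac1{8m^2}\ge2^{1-h}w(E).
$$
Set
$$
\gamma=\frac1{32fh},\qquad r=\frac h\gamma,\qquad N=32f^2rh,\qquad P=3fhN+1,
$$
$$
B=hP,\qquad M=160f^2h^2B,\qquad \Lambda=24f^2rB.
$$
These values have the orders stated in Theorem 1.

For each $F$ with $|F|\le f$, fix a shortest $s$–$t$ path $p_F$ in $G-F$ by a deterministic rule. Call it a *reference path*. Its length is at most $R$.

A walk *from $e$ to $e'$* starts with edge $e$ and ends with edge $e'$. Its length and weight count edges with multiplicity. Walks from $e$ to $e'$ and from $e'$ to $e''$ combine into a walk from $e$ to $e''$ with at most the summed length and weight.

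### A.1 Overlapping splits

**Lemma 2.** Let $Y\subseteq E$ and $w(Y)\le\mu$. Let $\mathcal S$ be a family of walks in $Y$ that contains every single edge of $Y$ and is closed under taking subwalks. There is a sequence of subsets of $Y$, called parts, with one possibly empty part called the core, such that:

- (a) the parts have total weight at most $(1+\gamma)w(Y)$;
- (b) every part other than the core has weight at most $\mu/2$;
- (c) for any $e,e'$ in the core, at most $2r$ members of $\mathcal S$ combine into a walk from $e$ to $e'$;
- (d) every member of $\mathcal S$ divides into consecutive subwalks lying in parts of strictly increasing position.

*Proof.* Maintain a set $Y'$, initially $Y$. For $e\in Y'$, let $U_0=\{e\}$. Let $U_{i+1}$ consist of all edges on members of $\mathcal S$ that lie in $Y'$ and start in $U_i$.

Suppose $w(U_r)\le\mu/2$ for some $e$. Since $(1+\gamma)^r\ge2^h$, some $i<r$ satisfies $w(U_{i+1})\le(1+\gamma)w(U_i)$. Make $U_{i+1}$ a part, place it immediately after all parts still to be created, and delete $U_i$ from $Y'$. A member of $\mathcal S$ in the old $Y'$ stays in the new $Y'$ until its first edge in $U_i$. From that edge onward it lies in $U_{i+1}$.

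Apply the same operation with directions reversed whenever possible, placing the new part before those still to be created. When neither operation applies, let $Y'$ be the core.

Properties (a), (b), and (d) follow by induction. For $e,e'$ in the core, the forward set $U_r$ of $e$ and the backward set $U_r$ of $e'$ each weigh more than $\mu/2$. They intersect, which proves (c). ∎

### A.2 Cells and lifted paths

We build a rooted tree of *cells*, each labeled by a nonempty edge set. The root is $\{e:\ell_e\le R\}$. Process a cell $X$ as follows.

1. Apply Lemma 2 to $X$, with $\mu=w(X)$ and the walks of length at most $R$. Call the core $K$.
2. Draw $3fhN$ independent edges of $X$ with probabilities proportional to $w$. Let $Z$ be the set of drawn edges in $K$.
3. Apply Lemma 2 to $K\setminus Z$, with $\mu=w(X)$ and the walks of length at most $R$ and weight at most $w(X)/N$. Call the core $C$.

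The children of $X$ are the non-core parts from steps 1 and 3. They are ordered as in step 1, with the ordered parts from step 3 taking the position of $K$.

The cell also has at most $P$ *own items*. For each $z\in Z$ it has a *portal*, which represents $z$ and has weight $w(z)$. If $C\ne\varnothing$ it has a *hub*, which represents every edge of $C$. Items of different cells are distinct. The depth of an item is the depth of its cell. Write $\widehat X$ for the set of own items of $X$ and of its descendants.

We require the following property at every cell, and stop if it fails.

> $(\star)$ The set $Z$ meets every single edge, and every subpath of a reference path, that lies in $K$ and weighs more than $w(X)/N$.

In particular, $(\star)$ ensures that the family in step 3 contains all single edges of $K\setminus Z$.

A child has at most half the weight of its parent, so all depths are at most $h-1$. The children and portals of $X$ have total weight at most $(1+\gamma)^2w(X)$. Since $(1+\gamma)^{2h}w(E)\le(1+\frac1{8f})^2$, we obtain
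$$
\sum_{\text{portals }a}w(a)\le1+\frac1{3f},\qquad\sum_{\text{cells }X}w(X)\le2h. \tag{4}
$$
Every edge weighs at least $1/(8m^2)$. Hence there are at most $h2^h$ cells, at most $2^h$ portals, and at most $2^{2h}$ items.

Property $(\star)$ concerns at most $(m+1)^{f+2}\le2^{3fh/2}$ paths per cell. Each is missed with conditional probability at most $e^{-3fh}$. The total failure probability is at most $h2^h2^{3fh/2}e^{-3fh}<1/2$. Fix a successful outcome.

**Lifts.** We recursively divide each reference path into consecutive blocks and label each block by an item representing all its edges. Suppose a subpath has been assigned to a cell $X$. Divide it by Lemma 2(d) for step 1, and assign the non-core pieces to the corresponding children. In the piece inside $K$, label each edge of $Z$ by its portal. By $(\star)$, every remaining stretch of that piece weighs at most $w(X)/N$. Divide each stretch by Lemma 2(d) for step 3. Label pieces in $C$ by the hub, and assign the others to children.

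The *lift* of the reference path is its sequence of labels, preceded by a terminal $\hat s$ and followed by a terminal $\hat t$. Let $\widehat G$ be the digraph whose arcs are the consecutive pairs in lifts. Every set of at most $f$ portals is avoided by some lift, namely the lift of $p_F$, where $F$ is the set of edges that those portals represent.

Two pieces assigned to the same child from a single subpath are separated by a portal of the parent. By induction from the root, every maximal stretch of a lift inside $\widehat X$ comes from a single subpath assigned to $X$. Lemma 2(d) therefore gives the following property.

> $(\dagger)$ An arc between items below two different children of $X$ goes from the earlier child to the later child.

**Regions and clusters.** The *region of depth zero* is the set of all items, and its *support* is the root cell. A *region of depth $d\ge1$* is the union of the sets $\widehat Y$ over one or more consecutive children $Y$ of a cell of depth $d-1$. Its support is the union of those children. All items of such a region have depth at least $d$.

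We recursively partition $\widehat X$ into ordered *clusters*. Each step-1 child contributes its own list of clusters. At the position of $K$ we place one cluster containing the own items of $X$ and all items below its step-3 children. The clusters of a region are obtained by concatenating the lists of its cells.

A *run* of a walk in a region is a maximal subwalk inside that region.

**Lemma 3.** Let $\Omega$ be a region of depth $d$ with support $S$.

- (a) An arc inside $\Omega$ stays in its cluster or moves to a later cluster.
- (b) If $e,e'$ are represented by items of one cluster, then $S$ contains a walk from $e$ to $e'$ of length at most $2rR$.
- (c) A walk in $\widehat G$ that visits each item of depth less than $d$ at most once has at most $B$ runs in $\Omega$.

*Proof.* For (a), a maximal stretch of a lift inside $\widehat X$ moves forward through the step-1 parts of $X$. Apply this recursively and use $(\dagger)$.

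For (b), both edges lie in the step-1 core of one cell contained in $S$. Apply Lemma 2(c).

For (c), we prove the bound $1+dP\le B$ by induction. At depth zero there is at most one run, since $\hat s$ has no incoming arc and $\hat t$ has no outgoing arc. Now let $X$ be the parent of the cells forming $\Omega$. The walk has at most $1+(d-1)P$ runs in $\widehat X$. Removing the own items of $X$ leaves at most $1+dP$ subwalks. By $(\dagger)$, each contains at most one run in $\Omega$. ∎

### A.3 Paths sharing no portal

Let $H_0$ consist of the two terminals. For $j=1,\dots,f+1$, construct $H_j\subseteq\widehat G$ as follows.

A *segment* of round $j$ is a subwalk of a lift with both ends in $V(H_{j-1})$ and no interior vertex in $V(H_{j-1})$. Form an auxiliary digraph on $V(H_{j-1})$ whose arcs are these segments. Every lift is a concatenation of segments. Hence no set of at most $f$ portals separates the terminals in the auxiliary digraph.

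Give portals capacity one and everything else unbounded capacity. Menger's theorem provides $j$ terminal-to-terminal paths, possibly repeated, such that no portal lies on two of them. Expand their arcs into segments. Call the resulting walks the *guides* of round $j$. Each portal of $H_{j-1}$ lies on at most one of these guides.

We remove loops from a guide $\Gamma$ in stages. Put $\Gamma^0=\Gamma$. To obtain $\Gamma^{d+1}$ from $\Gamma^d$, take each item of depth $d$ in turn and erase the closed subwalk between its first and last occurrences. Three facts follow directly.

- $\Gamma^d$ visits each item of depth less than $d$ at most once.
- A subwalk of $\Gamma^d$ containing no item of depth less than $d$ is a subwalk of $\Gamma$.
- $\Gamma^h$ is a simple path, and all its vertices and arcs occur in every $\Gamma^d$.

Let $H_j$ be the union of $H_{j-1}$ and the paths $\Gamma^h$ of round $j$. Put $H=H_{f+1}$. There are $(f+1)(f+2)/2\le3f^2$ guides in total.

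**Lemma 4.** $H$ contains $f+1$ simple $\hat s$–$\hat t$ paths such that no portal lies on two of them.

*Proof.* We show that fewer than $j$ portals cannot separate the terminals in $H_j$. Suppose a set of at most $j-1$ portals does. It also separates them in $H_{j-1}$. By induction it has at least $j-1$ members in $H_{j-1}$, so all its members lie there. Each then meets at most one of the $j$ paths added in round $j$. One of these paths survives, which is a contradiction. Apply Menger's theorem with $j=f+1$. ∎

### A.4 Local shortcuts

**Lemma 5.** Let $I$ be a path of $H$ inside a region $\Omega$ with support $S$. Let $e$ be represented by its first item and $e'$ by its last item. Then $S$ contains a walk from $e$ to $e'$ of length at most $\Lambda R$.

*Proof.* Let $d$ be the depth of $\Omega$. List the runs in $\Omega$ of the walks $\Gamma^d$, over all guides. By Lemma 3(c), there are at most $q=3f^2B$ of them. They cover every vertex and arc of $H$ inside $\Omega$.

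We transform the sequence $I$, keeping its end items fixed and keeping it weakly increasing in the cluster order. Process the listed runs in decreasing order of their rounds. Skip a run that does not meet the current sequence. For any other run $\omega$, let $a$ and $a'$ be the first and last terms of the current sequence that lie on $\omega$. Replace the part between them as follows.

- If $\omega$ has a subwalk from $a$ to $a'$, insert that subwalk.
- Otherwise $a'$ precedes $a$ on $\omega$. Both $\omega$ and the current sequence respect the cluster order, so $a$ and $a'$ share a cluster. Insert a *jump* from $a$ to $a'$.

Call each surviving contiguous piece of an inserted subwalk a *fragment*. We regard existing fragments as cut at $a$ and $a'$, even when these are the same term. Each operation inserts at most one fragment and divides at most one old fragment in two. At most $2q$ fragments remain at the end.

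No original step of $I$ survives. Both of its ends lie on one listed run, so it is replaced no later than when that run is processed. The final sequence therefore consists of fragments and jumps.

Consider a final fragment from round $j$. It has no interior vertex in $V(H_{j-1})$. Such a vertex would lie on a run from an earlier round, which was processed later. That operation would have deleted the term or made it an end of the fragment.

The fragment also contains no item of depth less than $d$, so it is a subwalk of its original guide. It therefore lies within a single segment, and hence within a single lift. Its blocks form a subpath of a reference path. This subpath lies in $S$, has length at most $R$, and starts and ends with edges represented by the end items of the fragment.

Only jumps occur before the first fragment, between consecutive fragments, and after the last. Each of these at most $2q+1$ gaps stays in one cluster, and Lemma 3(b) bridges it. The total length is at most
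$$
2qR+(2q+1)\,2rR\le8qrR=\Lambda R.\qquad∎
$$

### A.5 Assembling the checked route

By Lemma 4 and (4), $H$ contains a simple path $Q=(\hat s,a_1,\dots,a_n,\hat t)$ whose portals have total weight at most
$$
\frac{1+1/(3f)}{f+1}\le\frac1f-\frac1{3f^2}. \tag{5}
$$
Each arc of $Q$ occurs in a lift. We can thus choose edges $e_i^-,e_i^+$ represented by $a_i$ so that $e_1^-$ leaves $s$, $e_n^+$ enters $t$, and the head of $e_i^+$ is the tail of $e_{i+1}^-$. Below, every walk is shortened to a simple path with the same endpoints.

**Legs.** For a portal, use the edge it represents. For the hub of $X$, apply Lemma 2(c) from step 3. It gives a walk from $e_i^-$ to $e_i^+$ of length at most $2rR$ and weight at most $2rw(X)/N$. Since $Q$ is simple, (4) bounds the total weight of hub legs by
$$
\frac{4rh}N=\frac1{8f^2}. \tag{6}
$$

**Checks.** Build a balanced binary tree on $a_1,\dots,a_n$. Its height is at most $2h$. Each internal node is a subpath $I=(a_i,\dots,a_{i'})$ with $i<i'$. Let $X$ be the deepest cell with $I\subseteq\widehat X$, and choose a region as follows.

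1. If $I$ contains an own item of $X$, use $\widehat X$.
2. Otherwise, by $(\dagger)$, the path $I$ moves from one child of $X$ to a strictly later child. Use the region formed by this range of children.

Lemma 5, applied to $e_i^-$ and $e_{i'}^+$, gives a check of length at most $\Lambda R$ in the support $S$ of that region. The check is simple, so its weight is at most $w(S)$.

Fix one level of the binary tree, whose subpaths are disjoint, and fix a cell $X$. At most $P$ of these subpaths fall under case 1 for $X$. Their checks weigh at most $Pw(X)$ in total.

The subpaths under case 2 lie in the runs of $Q$ in the region formed by all children of $X$. Lemma 3(c) allows at most $B$ such runs. Within one run, the chosen ranges are nontrivial and overlap only at their ends. Each child therefore belongs to at most two ranges per run. These checks weigh at most $2B(1+\gamma)^2w(X)\le4Bw(X)$.

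By (4), one level has check weight at most $5B\sum_Xw(X)\le10Bh$. There are at most $2h$ levels of checks, so their contribution to the weighted load is at most
$$
\frac{20Bh^2}M=\frac1{8f^2}. \tag{7}
$$
Adding (5), (6), and (7) gives
$$
\sum_ew(e)\lambda(e)\le\frac1f-\frac1{3f^2}+\frac1{4f^2}<\frac1f.
$$
This completes the proof of Theorem 1. ∎

## Supplement B: Interdiction and Acyclic Graphs

**Generating segments on demand.** Use the rounded integer lengths of Section 7. The splits in Section A.2 are then computable by dynamic programming over lengths, and any given reference path can be lifted in polynomial time.

Section A.3 does not need all reference paths in advance. In round $j$, start with no auxiliary arcs. While some set of fewer than $j$ portals separates the terminals, let $F$ be the set of edges that they represent. If $\operatorname{dist}_{G-F}(s,t)>R$, stop and return $F$. Otherwise lift $p_F$ and add its segments. Each iteration joins a new ordered pair of auxiliary vertices, so the number of iterations is polynomial.

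This is the only place where Supplement A needs a short path to exist for a given $F$. We may therefore define reference paths only for those $F$ with $\operatorname{dist}_{G-F}(s,t)\le R$. If $(\star)$ holds and no set $F$ is returned, Sections A.4 and A.5 still produce a route of weighted load below $1/f$.

**Proof of Theorem 3.** If $D_f=\infty$, return a minimum cut. If $\beta=0$, return the empty set. Otherwise compute $R^*$ as in Section 7, now for the given $f$. Theorem 1, part 2, gives $D_f\le D'_f\le M\Lambda R^*$.

If $R^*=1$ in rounded units, the bottleneck cut already achieves distance at least $R^*$. Otherwise put $R=R^*-1$. The linear program at $R$ provides a probability vector $w_0$ under which every route of scale $\Lambda R$ and height at most $2h$ has weighted load at least $1/f$. If no such route exists, any $w_0$ will do.

Run the construction with this $w_0$, generating segments on demand and abandoning the attempt if a split or lift is undefined. With probability at least $1/2$, property $(\star)$ holds. The construction must then return a set $F$, since finishing would contradict the choice of $w_0$.

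After deleting $F$, the rounded distance is at least $R^*$, so the original distance is at least $R^*-\beta$. The bottleneck cut achieves at least $\beta$. The better of the two achieves at least
$$
\frac{R^*}2\ge\frac{D_f}{2M\Lambda}.
$$
If the attempt is abandoned or returns no set, output the bottleneck cut. ∎

**The acyclic bound in Theorem 2.** No cells are needed. Use one portal for each edge of length at most $R$, and let every reference path be its own lift. Treat all portals as one region, with singleton clusters ordered by a topological order of their tails. Every guide is a simple path and forms one run.

Lemma 4 now gives $f+1$ edge-disjoint paths in $G$. The proof of Lemma 5 has $q\le3f^2$ and no nontrivial jumps. Every subpath therefore has a check of length at most $L=6f^2R$. Generating segments on demand is deterministic here. Trying $R=1,2,\dots$ succeeds no later than $R=D'_f$.

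Put a balanced binary tree on each path. Checks at one level of one tree occupy disjoint ranges of the topological order, so they are edge-disjoint. Each route thus has at most $b\lceil\log_2m\rceil$ corrupted checks. At least $b+1$ of the $2b+1$ routes have clean legs. Apply Lemma 1 with $M=b\lceil\log_2m\rceil+1$, followed by the vote of Section 7 with equal weights. The radius is
$$
39M^2L=O(b^4\log^2m)\,D_{2b}.\qquad∎
$$
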